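# Closing the Duality Gap in Constrained Reinforcement Learning Takes Exponentially Many Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained reinforcement learning has no duality gap when all policies are available, and a small one when the parametrization approximates every policy. On a large state space, a parametrization of fixed size cannot approximate every policy. This work determines how small its duality gap can be nonetheless. Let $H$ be the effective horizon and normalize values to $[-1,1]$. We show that a parametrization that can act deterministically at any one state, and has gap at most $\epsilon$ on every problem with one constraint, must have dimension $\exp(\Omega(\sqrt H/\epsilon))$. This holds for every architecture. We also construct a parametrization, far from universal, that attains the bound however many states there are. With $m$ constraints and small $\epsilon$, the optimal exponent is multiplied by $\min\{H,\log(m+1),\log(\epsilon^{-1}\log(m+1))\}$. Finally, two-action networks with an unrestricted last layer have a worst-case gap bounded away from zero at every size.

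## 1 Introduction

An agent that must meet several requirements is commonly trained by a primal-dual method. Such a method combines the requirements into one reward and adjusts their weights during training. It thereby solves the dual of the constrained problem, and the duality gap measures how far the value it finds can exceed that of every feasible policy in the class.

Paternain, Chamon, Calvo-Fullana and Ribeiro [1] proved that the gap is zero over the class of all policies. They also showed that an $\epsilon$-universal parametrization, one that approximates every policy at every state, changes the dual value by $O(\epsilon)$. They suggested adding parameters as a way to reduce this error.

This leaves two questions. The first is how fast the gap can decrease with the number of parameters. The second is whether universality is needed, since it is unavailable once the states greatly outnumber the parameters. This work answers both:

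1. A parametrization that can act deterministically at any one state needs dimension exponential in $\sqrt H/\epsilon$ to have worst-case gap $\epsilon$. For small $\epsilon$, we find the order of the exponent for every horizon and number of constraints (Theorem 1).
2. An explicit parametrization attains this exponent. Its size does not depend on the number of states, so universality is not needed for a vanishing gap (Theorem 2).
3. Limits on the confidence of the policy are essential. With two actions, a class that interpolates four states and allows its temperature to go to zero has a constant worst-case gap (Proposition 2).

### 1.1 Related Work

**Zero duality gap.** Convexity of the set of occupation measures is classical [2, 3] and underlies the result in [1]. Rozada et al. [4] extend the zero gap to deterministic policies on continuous spaces.

**Parametrized problems.** The closest results are the upper bounds in [1, Theorem 2] and [5], both of which assume universality. In supervised learning, Chamon et al. [6] assume that the class approximates its own convex hull. Parametrized constrained problems are known to be non-convex [7] and to lack strong duality in general [8]. Banijamali et al. [9] optimize over combinations of the occupation measures of base policies, which yields policies outside the base class. We know of no earlier lower bound on the gap that applies to all architectures of a given size, and no matching construction.

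**Approximately convex sets.** A set in $\mathbb R^n$ that is nearly closed under pairwise convex combinations can be at distance of order $\log n$ from its convex hull. See Casini and Papini [10] and the entropy examples of Dilworth, Howard and Roberts [11]. This phenomenon motivates both our repeated merging and our logarithmic confidence limit. We also use majority voting to suppress errors, following von Neumann [12], and Maurey's sampling argument [13].

## 2 Constrained Reinforcement Learning with a Fixed Parametrization

Let $\mathcal S$ be an infinite set of states and $\mathcal A$ a finite set of at least two actions. Fix $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$. A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ to each state. A parametrization is identified with the class $\Pi$ of policies it represents.

An *instance* consists of a finite subset of $\mathcal S$, of any size, with an initial distribution and a transition kernel on it. It also has rewards $r_0,\dots,r_m$ with values in $[-1,1]$ and specifications $c_1,\dots,c_m\in[-1,1]$. Define the occupation measure and the normalized values by

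$$\rho_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}_\pi[s_t=s,a_t=a],\qquad V_i(\pi)=\sum_{s,a}\rho_\pi(s,a)\,r_i(s,a).$$

The primal and dual problems are

$$P_\Pi=\sup_{\pi\in\Pi}V_0(\pi)\quad\text{subject to}\quad V_i(\pi)\ge c_i,\quad i=1,\dots,m,\tag{PI}$$

$$D_\Pi=\inf_{\lambda\in\mathbb R^m_+}\ \sup_{\pi\in\Pi}\ V_0(\pi)+\sum_{i=1}^m\lambda_i\,(V_i(\pi)-c_i).\tag{DI}$$

The Slater margin is $\zeta=\sup_{\pi\in\Pi}\min_{i\ge1}(V_i(\pi)-c_i)\le2$. The worst-case duality gap of the class is

$$G_m(\Pi)=\sup\ \zeta\,(D_\Pi-P_\Pi),$$

where the supremum is over instances with at most $m$ constraints and $\zeta>0$. The factor $\zeta$ accounts for the size of the optimal multipliers, whose $\ell_1$ norm is at most $2/\zeta$. A multiplier norm enters the bound of [1] in the same way.

A *mixture* $\nu$ is a finitely supported distribution on $\Pi$. When $\zeta>0$, convex duality on the convex hull of the value vectors gives

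$$D_\Pi=\sup\{\mathbb E_\nu V_0:\ \mathbb E_\nu V_i\ge c_i\text{ for all }i\ge1\}.\tag{1}$$

We need a measure of size, and a condition that excludes trivial classes such as a single policy.

**Definition 1.** The class $\Pi$ has *dimension at most $d$* if, for every action $a$, every $N$ and all states $s_1,\dots,s_N$,

$$\mathbb E\sup_{\pi\in\Pi}\frac1N\sum_{i=1}^N\varepsilon_i\,\pi(a|s_i)\le\sqrt{d/N},\tag{2}$$

where the $\varepsilon_i$ are independent uniform signs. It is *$k$-interpolating* if $\sup_{\pi\in\Pi}\prod_{i=1}^k\pi(a_i|s_i)=1$ for any $k$ distinct states and any actions $a_1,\dots,a_k$.

Condition (2) is the usual Rademacher bound. It holds with $d=O(p)$ when the functions $\pi(a|\cdot)$ have pseudo-dimension $p$ [14]. For a two-action ReLU network with $W$ weights and $L$ layers, $p=O(WL\log W)$ [15]. Any softmax model with a free output bias is 1-interpolating.

An $\epsilon$-universal class in the sense of [1] makes the left side of (2) at least $(1-\epsilon)/2$ on any distinct states. Hence no class of finite dimension is $\epsilon$-universal on $\mathcal S$ for $\epsilon<1$.

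Logarithms are natural. For $0<\epsilon\le1/4$, the number of constraints enters our bounds through

$$\kappa=\min\Big\{H,\ \log(m+1),\ \log\frac{\log(m+1)}{\epsilon}\Big\}.$$

## 3 A Small Duality Gap Requires Exponentially Many Parameters

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $0<\epsilon\le c/\log H$ and $\kappa\le\max\{k,\epsilon^{-1/25}\}$, where $k\geq1$. If $\Pi$ is $k$-interpolating, has dimension at most $d$, and satisfies $G_m(\Pi)\le\epsilon$, then*

$$d\ \ge\ k\exp\big(c\,\kappa\sqrt H/\epsilon\big).$$

*It suffices that the bound on the gap hold for instances with margin at least $c$.*

For one constraint, $\kappa=\log2$ and the condition on $\kappa$ always holds. Since $\kappa\le H$, for fixed $\gamma$ both conditions hold for all small $\epsilon$, uniformly in $m$ and $k$.

The idea is that an environment can recognize two policies by their actions and send them to different regions. A small gap then forces a single policy to perform well in both regions. The number of states that the class can memorize therefore doubles at a small cost in accuracy, and this step can be repeated.

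*Proof.* Put $\delta=11\cdot16^{70}\epsilon$. By the choice of $c$, we may assume that $\delta$ is below any required absolute constant.

**Programs.** Fix one action. A policy produces the bit 1 at a state if it takes that action, and the bit 0 otherwise. Write $\pi_s(\sigma)$ for the probability of bit $\sigma$ at $s$.

A *program* is a finite rooted acyclic graph with two kinds of internal nodes. A chance node picks a successor from a fixed distribution. A decision node carries a state and follows the edge given by the policy's bit at that state. No two decision nodes carry the same state. The leaves carry payoffs in $[-1,1]$, and the depth is the length of the longest path.

**Lemma 1.** *Consider a program of depth at most $70H$, with expected payoffs $f_0,\dots,f_{m'}$, where $1\le m'\le m$, and thresholds $c_i\in[0,1]$. Suppose that some policy in $\Pi$ has $f_i\ge c_i+1/10$ for all $i\ge1$, and that a mixture $\nu$ has $\mathbb E_\nu f_i\ge c_i$ for all $i\ge1$. Then some $\pi\in\Pi$ satisfies*

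$$f_0(\pi)\ge\mathbb E_\nu f_0-\delta,\qquad f_i(\pi)\ge c_i\quad(i\ge1).$$

*Proof.* Subdivide edges so that all paths from the root to a leaf have the same length $L\le70H$. Assign unused states to the chance nodes and the leaves. Make each leaf absorbing, with its payoffs as rewards, and set all other rewards to zero. Then $V_i=\gamma^Lf_i$, and $\gamma^L\ge4^{-70}$.

With specifications $\gamma^Lc_i$, the margin is at least $\gamma^L/10$. By (1), $P_\Pi\ge\gamma^L\mathbb E_\nu f_0-10\gamma^{-L}\epsilon$. Divide by $\gamma^L$ and use $10\gamma^{-2L}\epsilon<\delta$. ∎

This is the only use of the hypothesis on the gap, which accounts for the last claim of the theorem.

A *test* is a program that outputs 1 (accept) or 0 (reject). We identify it with its acceptance probability, viewed as a function of $\pi$. Tests are *disjoint* if they share no state, in which case their outputs are independent. Write $[F]=\sup_{\pi\in\Pi}F(\pi)$.

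**Lemma 2.** *Let $Q,R,X,Y$ be disjoint tests whose depths sum to at most $70H$. If $[QRX]\ge1/2$, then*

$$[Q^2XY]\ \ge\ [QRX]\,[Q(1-R)Y]-2\delta .$$

*Proof.* Run $Q$, and if it accepts, run $R$. Continue with $X$ if $R$ accepts and with $Y$ otherwise. This program realizes the payoffs $f_1=QRX$ and $f_0=Q(1-R)Y$.

Take policies with $f_1(\pi_1)=x\ge1/5$ and $f_0(\pi_0)=y$. Apply Lemma 1 to their equal mixture with $c_1=x/2$, where $\pi_1$ provides the margin. The resulting policy has $f_1\ge x/2$ and $f_0\ge y/2-\delta$. Since $R(1-R)\le1/4$, it satisfies $Q^2XY\ge4f_0f_1\ge xy-2\delta$. Take suprema over $\pi_0$ and $\pi_1$. ∎

**Switches.** Several constraints allow more than two policies to be merged at once. We will merge $M=2^b$ of them, where $b=\max\{1,\lfloor c_0\kappa\rfloor\}$ and $c_0>0$ is a small absolute constant. Then $b\ge c_0\kappa/2$, and the following hold.

- **(B1)** $b\le H$, and either $b+3\le k$ or $b\le\delta^{-1/25}$.
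- **(B2)** If $b\ge2$, then $M+1\le m$, and either $2^M-1\le m$ or $M^4\delta\le1$.

Property (B1) follows from $\kappa\le H$ and the hypothesis on $\kappa$. For (B2), the bound $b\le c_0\log(m+1)$ gives $M+2\le M^2\le m+1$. The bound $b\le2c_0\max\{\log\log(m+1),\log(1/\epsilon)\}$ gives $M\le\log(m+1)$ or $M^4\le\epsilon^{-1/2}\le1/\delta$.

Split $\mathcal S$ into two infinite sets, the *control* states and the *data* states. The *accuracy* of $\pi$ on a list of labelled states $(s_i,\sigma_i)_{i\le N}$ is $\frac1N\sum_i\pi_{s_i}(\sigma_i)$. When the states are distinct, the accuracy is a test of depth 2.

Policies will identify themselves through special tests called *switches*. A *pattern* $\tau$ prescribes the outputs of $|\tau|$ switches. We write $q_\tau$ for the test that runs these switches and accepts if all outputs match.

**Lemma 3.** *There are infinitely many disjoint switches on control states, each of depth at most 9, with the following properties.*

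*(i) $[q_\tau]\ge1-\delta$ whenever $|\tau|\le b+3$.*

*(ii) Let $k_0=\lceil k/3\rceil$. For every pattern $\tau$ on two switches and any $k_0$ distinct labelled data states, some policy in $\Pi$ has $q_\tau\ge0.99$ and accuracy at least $0.99$.*

*If $k\ge b+3$, each switch is a single decision node.*

Reserve two switches as *flags*. Let $\omega_0$ be the pattern that sets both to 0, and $\omega_1$ the pattern that sets both to 1. Define

$$\Pi_0=\{\pi\in\Pi:\ q_{\omega_0}(\pi)\le0.01\}.$$

If $q_{\omega_1}(\pi)\ge0.9$, then each flag outputs 0 with probability at most $0.1$, so $\pi\in\Pi_0$. This squaring of the error is what allows the next result to be applied repeatedly. Put

$$n=\lfloor1/(400\delta)\rfloor,\qquad B=M^n.$$

**Proposition 1.** *Let $T_1,\dots,T_B$ be disjoint tests on data states, of depth at most $2H$. Suppose that for each $j$ some policy in $\Pi_0$ has $T_j\ge0.99$. Then a single $\pi\in\Pi_0$ has $\frac1B\sum_jT_j(\pi)\ge0.9$.*

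**Using the horizon.** So far we have only needed $\delta$ to be below an absolute constant. Let $h=\lfloor H\rfloor$. Since $\epsilon\le c/\log H$, we also have $B\ge h^8$.

Fix a finite set of data states so large that $k_0B^{h+2}$ uniform draws from it are distinct with probability at least $0.99$. Draw states independently from this set, give them independent uniform labels, and define

$$\Psi(N)=\mathbb E\sup_{\pi\in\Pi_0}\frac1N\sum_{i=1}^N\pi_{s_i}(\sigma_i).$$

Averaging over sublists shows that $\Psi$ is nonincreasing. Moreover,

$$\Psi(N)\le\tfrac12+\sqrt{d/N},\qquad\Psi(k_0B)\ge0.89.\tag{3}$$

The first bound follows from (2) with $\varepsilon_i=2\sigma_i-1$. For the second, split the sample into $B$ lists of length $k_0$. Whenever the states are distinct, Lemma 3(ii) with $\tau=\omega_1$ and Proposition 1 give a policy in $\Pi_0$ with accuracy at least $0.9$.

A trajectory of length $h$ can measure accuracy to within $O(1/\sqrt h)$. Applying Proposition 1 to tests that make this measurement gives the following.

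**Lemma 4.** *If $N\ge\sqrt B$ and $h^2N\le k_0B^{h+1}$, then $\Psi(BN/2)\ge\Psi(h^2N)-7/\sqrt h$.*

Lemmas 3 and 4 and Proposition 1 are proved in Appendix A.

To finish, let $g=\lfloor B/(2h^2)\rfloor\ge\sqrt B$ and $N_j=k_0g^{j+1}$. Then $h^2N_0\le k_0B$ and $h^2N_{j+1}\le BN_j/2$. Monotonicity, (3) and Lemma 4 yield

$$\Psi(h^2N_j)\ge0.89-7j/\sqrt h\qquad(0\le j\le h).$$

For $j=\lfloor\sqrt h/50\rfloor$ the right side is at least $3/4$. The first bound in (3) now gives

$$d\ \ge\ \frac{h^2N_j}{16}\ \ge\ \frac k{12}\,B^{\sqrt h/100}.$$

Finally, $\log B=bn\log2$ is at least an absolute constant times $\kappa/\epsilon$. Taking $c$ small absorbs the factor 12 and completes the proof. ∎

## 4 Exponentially Many Parameters Suffice, without Universality

The proof of Theorem 1 suggests what an optimal class should look like. Each doubling of the number of states that a policy controls should cost it a fixed amount of confidence.

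**Definition 2.** For $d>k\ge1$, let $\Lambda=\log(d/k)$ and

$$u(z)=\begin{cases}1,&0\le z\le1,\\ 1-(\log z)/\Lambda,&1\le z\le d/k,\\ 0,&z\ge d/k.\end{cases}$$

A *budget* is a finitely supported function $\beta:\mathcal S\to[0,\infty)$ with $\sum_s\beta(s)\le d$. The class $\Pi_{k,d}$ consists of the policies for which some budget satisfies

$$\pi(a|s)\ge u(\beta(s))^2/|\mathcal A|\qquad\text{for all }s,a.$$

Such a policy is uniform wherever $\beta(s)\le1$. It is therefore a table with at most $d$ rows, each holding a state and a distribution on actions. The class does not depend on the instance or the discount factor, yet it nearly contains its own mixtures in every instance.

**Lemma 5.** *Fix an instance, policies $\pi_1,\dots,\pi_J\in\Pi_{k,d}$, and positive weights $\alpha_j$ that sum to one. Then some $\pi\in\Pi_{k,d}$ satisfies*

$$\Big\|\rho_\pi-\sum_j\alpha_j\rho_{\pi_j}\Big\|_1\le C\,\frac{\sqrt H\,\min\{\log(J+1),H\}}{\log(d/k)},$$

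*where $C$ depends only on $|\mathcal A|$.*

The minimum reflects how much a trajectory can reveal about which of the $J$ policies produced it. The constraints determine how large $J$ needs to be, and this leads to the factor $\kappa$.

**Theorem 2.** *The class $\Pi_{k,d}$ is $k$-interpolating and has dimension at most $d$. There is a constant $C$, depending only on $|\mathcal A|$, such that for all $m\geq1$ and $0<\epsilon\le1/4$,*

$$d\ge k\exp\big(C\kappa\sqrt H/\epsilon\big)\quad\Longrightarrow\quad G_m(\Pi_{k,d})\le\epsilon .$$

Fix the action set, and let $d^\star$ be the least dimension of a $k$-interpolating class with $G_m\le\epsilon$. Throughout the range of Theorem 1, the two theorems give

$$\log\frac{d^\star}{k}=\Theta\left(\frac{\sqrt H}{\epsilon}\,\min\Big\{H,\ \log(m+1),\ \log\frac{\log(m+1)}{\epsilon}\Big\}\right).$$

In particular, for $k=1$ and large $d$, the best possible gap is $\Theta(\sqrt H/\log d)$ with one constraint. It is $\Theta(H^{3/2}/\log d)$ with arbitrarily many constraints.

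## 5 A Free Temperature Keeps the Gap Open

The class $\Pi_{k,d}$ limits how confident a policy may be, whereas standard softmax models do not. Suppose that $|\mathcal A|=2$. We say that $\Pi$ is *closed under cooling* if, for every $\pi\in\Pi$ and every finite $F\subset\mathcal S$, there is a rule $\hat a:F\to\mathcal A$ such that

$$\pi(\hat a(s)|s)\ge\tfrac12\ \text{ for all }s\in F,\qquad\sup_{\pi'\in\Pi}\prod_{s\in F}\pi'(\hat a(s)|s)=1.$$

Every network with an unrestricted affine last layer and a sigmoid output has this property. One shifts the bias slightly to break ties and then scales the layer.

**Proposition 2.** *There is an absolute constant $c>0$ such that every 4-interpolating class of finite dimension that is closed under cooling has $G_1(\Pi)\ge c$.*

Adding parameters to such a network can therefore never drive its worst-case gap to zero.

## 6 Discussion

We have determined the best trade-off between the size of a parametrization and its worst-case duality gap. Universality can be dispensed with, but the gap then decreases at best as the reciprocal of the logarithm of the size.

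The hard instances have more states than the class has dimensions. Some such condition is unavoidable, since tabular policies have zero gap. The lower bound is thus consistent with [1], and with a small gap on any particular task. Theorem 2, in turn, concerns the duality gap alone. It does not say that $\Pi_{k,d}$ approaches the optimum over all policies.

The lower bound with $k=1$ also holds for transitions with densities, as in [1]. Suppose that $\mathcal S$ is a Euclidean set of positive volume, the policies are measurable, and $\Pi$ approximates each constant deterministic policy uniformly. Take infinitely many disjoint cells of positive finite volume and average each policy over each cell. The averaged class is 1-interpolating, and it satisfies (2) by Jensen's inequality. Its hard instances lift to $\mathcal S$, with the same values, by drawing each new state uniformly from its cell.

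The constants in Theorem 1 are very far from practical, and we have not optimized them. We also leave open the exact order when $\epsilon>c/\log H$ or $\kappa>\max\{k,\epsilon^{-1/25}\}$.

## A Proofs

We use the bound $\Pr[X\ge\mathbb EX+t]\le e^{-2Nt^2}$ and its lower-tail counterpart in two cases. In the first, $X$ is the mean of $N$ draws, with or without replacement, from a population in $[0,1]$ (Hoeffding [16]). In the second, $X$ is a function of $N$ independent variables, each of which can change it by at most $1/N$ (McDiarmid [17]).

### Proof of Lemma 3

If $k\ge b+3$, let each switch output the bit at one control state. Both claims follow from interpolation, since $k_0+2\le k$.

Otherwise $k\le b+2$, and $b\le\delta^{-1/25}$ by (B1). Let $\eta_j$ be the supremum of $1-[\prod_{i\le j}\pi_{s_i}(\sigma_i)]$ over all choices of $j$ distinct labelled states. Then $\eta_1=0$. We first show that

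$$\eta_{j+1}\le13\sqrt{\eta_j+\delta}\qquad(j=1,2).\tag{4}$$

Put $\eta=\eta_j+\delta$, which is small, and fix $j+1$ labelled states. Let $x$ and $y$ be the probabilities of a wrong bit at the first two. Let $w$ be that probability at the third, with $w=0$ if $j=1$.

There are a policy $\pi_1$ with $w,x\le\eta$ and a policy $\pi_2$ with $w,y\le\eta$. If $x(\pi_2)\le\sqrt\eta$, then $\pi_2$ has $w+x+y\le3\sqrt\eta$ and we are done. Otherwise, some mixture of $\pi_1$ and $\pi_2$ has $\mathbb Ex=\sqrt\eta$. This mixture also has $\mathbb Ew\le\eta$ and $\mathbb E(xy)\le\eta$.

Consider a program with two equally likely branches. One visits the third state, if there is one. The other visits the first state and, after a wrong bit, the second. It realizes the payoffs

$$f_1=x/2,\qquad f_0=-(w+x+xy)/4.$$

Apply Lemma 1 with $c_1=\sqrt\eta/2$. A policy with $x\ge0.9$ provides the margin. We obtain a policy with

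$$x\ge\sqrt\eta,\qquad w+x+xy\le\sqrt\eta+2\eta+4\delta\le\sqrt\eta+6\eta.$$

It has $y\le6\sqrt\eta$ and $w+x\le7\sqrt\eta$, which proves (4). In particular $\eta_3=O(\delta^{1/4})$.

Now let $3\le j<25(b+3)$. Split $j+1$ labelled states into groups of sizes $2$ and $j-1$. Let $X$ and $Y$ test that all bits in the respective groups are correct, and let $R$ output the bit at a fresh state. The total depth is at most $25(H+3)+1\le70H$. Lemma 2 with $Q=1$ gives $\eta_{j+1}\le\eta_3+\eta_j+2\delta$.

Hence, for any set of at most $25(b+3)$ labelled states, some policy produces all the labels with probability at least $1-\theta$, where $\theta=O(b\delta^{1/4})\le0.01$.

Let a switch read bits until one value has appeared five times, and then output that value. It has depth 9 and uses 25 states, one for each pair of counts in $\{0,\dots,4\}^2$. To set a switch, label all its states with the desired output. There are $\binom94=126$ paths to the wrong output, and each contains five wrong bits. A pattern on at most $b+3$ switches therefore fails with probability at most

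$$126(b+3)\theta^5=O(b^6\delta^{5/4})=O(\delta^{1.01})\le\delta.$$

This proves (i). Claim (ii) involves only $50+k_0\le25(b+3)$ states, so it follows from $\theta\le0.01$. ∎

### Proof of Proposition 1

Every data test below is an average of some of the given tests. A single chance node implements such an average, so its depth is at most $2H+1$. All programs below then have depth at most $9(b+3)+2(2H+1)\le70H$.

**Step 1: exchanging patterns.** Let $T$ be a data test, and let $\omega,\tau$ be patterns on disjoint sets of switches with $|\omega|+|\tau|\le b+3$. Apply Lemma 2 with $Q=1$, $R=q_\omega$, $X=q_\tau$ and $Y=T$. By Lemma 3(i),

$$[q_\tau T]\ge[(1-q_\omega)T]-3\delta.\tag{5}$$

Let $\Phi(T)$ be the infimum of $[q_\tau T]$ over patterns $\tau$ on a single switch that is not a flag. If $\omega$ is such a pattern, then $1-q_\omega$ tests the opposite pattern. Choosing $\omega$ on an unused switch in (5) gives

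$$[q_\tau T]\ge\Phi(T)-3\delta\qquad\text{whenever }|\tau|\le b+2.\tag{6}$$

**Step 2: merging $M$ tests.** Let $U_1,\dots,U_M$ be disjoint data tests with $\Phi(U_j)\ge0.9$, and let $\bar U$ be their average. We claim that

$$\Phi(\bar U)\ge\min_j\Phi(U_j)-24\delta.\tag{7}$$

Put $\phi=\min_j\Phi(U_j)-4\delta\ge1/2$, and fix a pattern $\tau$ on one switch that is not a flag. It suffices to show that $[q_\tau\bar U]\ge\phi-20\delta$.

If $b=1$, apply Lemma 2 with $Q=q_\tau$, an unused switch $R$, $X=U_1$ and $Y=U_2$. By (6), $[q_\tau^2U_1U_2]\ge\phi^2-2\delta$. The inequality of arithmetic and geometric means gives $[q_\tau\bar U]\ge\sqrt{\phi^2-2\delta}\ge\phi-4\delta$.

If $b\ge2$, consider the following program.

1. Run an unused switch and stop if it outputs 0. Let $x$ be the probability of this event.
2. Run $q_\tau$ and stop if it rejects.
3. Descend a complete binary tree of depth $b$ with a fresh switch at each internal node. Let $p_j$ be the probability that the descent leads to leaf $j$, so that $\sum_jp_j=1$.
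4. At leaf $j$, run $U_j$.

The probability of ending with acceptance by $U_j$ is $F_j=(1-x)\,q_\tau\,p_j\,U_j$. The factor multiplying $U_j$ tests a pattern on $b+2$ switches. By (6), there is a policy $\pi_j$ with $F_j(\pi_j)\ge\phi$, and therefore $x(\pi_j)\le1-\phi$.

Let $\nu$ be the uniform mixture of the $\pi_j$, and put $\bar x=\mathbb E_\nu x$. For nonempty $I\subseteq\{1,\dots,M\}$, define

$$f_0=-x,\qquad f_I=x+\frac12\sum_{j\in I}F_j,\qquad c_I=\bar x+\frac{\phi|I|}{2M}.$$

If $2^M-1\le m$, impose $f_I\ge c_I$ for all nonempty $I$. Otherwise impose it for the singletons and the full set, which (B2) permits.

The mixture $\nu$ satisfies these constraints. Since $c_I\le1-\phi/2\le3/4$, a policy with $x\ge0.85$ provides the margin. Lemma 1 gives a feasible policy with $x\le\bar x+\delta$. For this policy, the numbers $y_j=MF_j/\phi$ satisfy

$$\frac1M\sum_{j\in I}(1-y_j)\le\frac{2\delta}{\phi}\le4\delta\qquad\text{for each imposed }I.\tag{8}$$

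We deduce that

$$\frac1M\sum_j\sqrt{y_j}\ge1-10\delta.\tag{9}$$

If all subsets were imposed, take $I=\{j:y_j<1\}$ in (8) and use $\sqrt y\ge\min\{y,1\}$.

In the other case $M^4\delta\le1$. By (8), each $y_j$ is at least $1-4M\delta\ge0$, and their mean is at least $1-4\delta$. Decrease the $y_j$, keeping these individual lower bounds, until the mean equals $1-4\delta$. This can only decrease the left side of (9). The new values satisfy $|y_j-1|\le4M^2\delta$. Since $\sqrt y\ge1+\frac12(y-1)-\frac12(y-1)^2$ for $y\ge0$, the mean of their square roots is at least $1-2\delta-8M^4\delta^2\ge1-10\delta$. This proves (9).

By the Cauchy–Schwarz inequality,

$$M\phi(1-10\delta)^2\le\Big(\sum_j\sqrt{F_j}\Big)^2\le q_\tau\Big(\sum_jp_j\Big)\Big(\sum_jU_j\Big)=Mq_\tau\bar U.$$

Thus $q_\tau\bar U\ge\phi-20\delta$, and (7) follows.

**Step 3: iterating.** By hypothesis, $[(1-q_{\omega_0})T_j]\ge0.99^2>0.98$. Inequality (5) with $\omega=\omega_0$ gives $\Phi(T_j)\ge0.98-3\delta$.

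Apply (7) along a complete $M$-ary tree of depth $n$ whose leaves are the $T_j$. Since $24n\delta\le0.06$, the value of $\Phi$ stays above $0.9$ throughout. The overall average $\bar T$ satisfies $\Phi(\bar T)\ge0.92-3\delta$.

By (6), $[q_{\omega_1}\bar T]\ge0.92-6\delta>0.9$. Some policy therefore has both $\bar T\ge0.9$ and $q_{\omega_1}\ge0.9$, and the latter places it in $\Pi_0$. ∎

### Proof of Lemma 4

Write $\psi=\Psi(h^2N)$ and $\Delta=1/\sqrt h$. Draw $B$ independent *blocks*. Each block consists of $h^2$ *pools* of $N$ labelled states, indexed by $(t,\ell)\in\{0,\dots,h-1\}^2$. Consider three events.

- **(E1)** All drawn states are distinct.
- **(E2)** For each block, some policy in $\Pi_0$ has accuracy at least $\psi-2\Delta$ on every pool of that block.
- **(E3)** On any union of $B/2$ pools from distinct blocks, every policy in $\Pi_0$ has accuracy at most $\Psi(BN/2)+\Delta$.

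Event (E1) fails with probability at most $0.01$.

For (E2), fix a block. By McDiarmid's inequality, except with probability $e^{-2N/h}$, some policy in $\Pi_0$ has accuracy greater than $\psi-\Delta$ on the whole block. Choose this policy as a function of the multiset of labelled states in the block. Given that multiset, each pool is a uniform sample without replacement. By Hoeffding's inequality, the accuracy on a given pool falls below $\psi-2\Delta$ with probability at most $e^{-2N/h}$. Thus (E2) fails with probability at most $B(h^2+1)e^{-2N/h}$.

For (E3), there are at most $(h^2+1)^B$ unions to consider. By McDiarmid's inequality, each violates the bound with probability at most $e^{-BN/h}$.

We have $h\le B^{1/8}$ and $N/h\ge B^{3/8}$, and $B$ exceeds any required absolute constant. The three failure probabilities therefore sum to less than one. Fix a sample for which all three events hold.

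For each block, define a test with stages $t=0,\dots,h-1$. At stage $t$, after $\ell$ correct bits, the test visits a uniformly chosen state of pool $(t,\ell)$ and compares the bit with the label. It accepts if the final number of correct bits is at least $h(\psi-4\Delta)$. By (E1), these are disjoint tests of depth $2h$.

Comparison with a binomial variable and Hoeffding's inequality give two bounds. A policy with accuracy at least $\psi-2\Delta$ on every pool is accepted with probability at least $1-e^{-8}>0.99$. A policy with accuracy at most $\psi-6\Delta$ on every pool is accepted with probability at most $e^{-8}$.

By (E2) and Proposition 1, a single $\pi\in\Pi_0$ has average acceptance probability at least $0.9$. At least half of the blocks must then contain a pool on which $\pi$ has accuracy greater than $\psi-6\Delta$. Applying (E3) to $B/2$ such pools gives $\Psi(BN/2)+\Delta\ge\psi-6\Delta$. ∎

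### Proof of Lemma 5

Let $\mu_j$ be the state marginal of $\rho_{\pi_j}$, and let $\mu=\sum_j\alpha_j\mu_j$. Put $w_j(s)=\alpha_j\mu_j(s)/\mu(s)$, with $w_j(s)=\alpha_j$ where $\mu(s)=0$. The policy

$$\bar\pi(\cdot|s)=\sum_jw_j(s)\,\pi_j(\cdot|s)$$

has occupation measure $\bar\rho=\sum_j\alpha_j\rho_{\pi_j}$, because $\mu$ solves its flow equations, whose solution is unique [3]. We modify $\bar\pi$ so that it lies in the class.

Let $\beta_j$ be a budget for $\pi_j$. Then $\beta=\sum_j\alpha_j\beta_j$ is also a budget. Put $Z_j(s)=\beta_j(s)/\beta(s)$, with $Z_j(s)=0$ where $\beta(s)=0$. Thus

$$\sum_j\alpha_jZ_j(s)\le1\qquad\text{for all }s.\tag{10}$$

Fix $s$, and write $u_j=u(\beta_j(s))$ and $v=u(\beta(s))$. Since $u(z)$ is nonincreasing and $1/\Lambda$-Lipschitz in $\log z$,

$$\max\{v-u_j,0\}\le\Lambda^{-1}\log(e+Z_j(s)).$$

If $u_j\ge v$, set $\tilde\pi_j(\cdot|s)=\pi_j(\cdot|s)$. Otherwise write $\pi_j(\cdot|s)=(1-u_j^2)\xi+u_j^2\,\mathrm{unif}$ for a distribution $\xi$ on $\mathcal A$, and set $\tilde\pi_j(\cdot|s)=(1-v^2)\xi+v^2\,\mathrm{unif}$. In the second case, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

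$$\mathrm{KL}\big(\pi_j(\cdot|s)\,\|\,\tilde\pi_j(\cdot|s)\big)\le\frac{(v^2-u_j^2)^2\,\|\xi-\mathrm{unif}\|_2^2}{v^2/|\mathcal A|}\le4|\mathcal A|(v-u_j)^2.$$

Define $\pi(\cdot|s)=\sum_jw_j(s)\tilde\pi_j(\cdot|s)$. Every action has probability at least $v^2/|\mathcal A|$, so $\pi\in\Pi_{k,d}$ with budget $\beta$. By joint convexity of the divergence,

$$\sum_s\mu(s)\,\mathrm{KL}\big(\bar\pi(\cdot|s)\,\|\,\pi(\cdot|s)\big)\le\frac{4|\mathcal A|}{\Lambda^2}\sum_{j,s}\alpha_j\mu_j(s)\log^2(e+Z_j(s)).\tag{11}$$

Let $p_j^t$ be the law of $s_t$ under $\pi_j$, and let $p^t$ be its law under the uniform policy. Then

$$\sum_{j,s}\alpha_jp_j^t(s)Z_j(s)\le\min\{J,|\mathcal A|^t\}.$$

The first bound uses $\alpha_jZ_j\le1$. The second uses $p_j^t\le|\mathcal A|^tp^t$ and (10).

The function $\log^2(e+z)$ is increasing and concave for $z\ge0$. By Jensen's inequality at each time $t$, the sum on the right of (11) is at most

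$$(1-\gamma)\sum_{t\ge0}\gamma^t\log^2\big(e+\min\{J,|\mathcal A|^t\}\big)\le C'\min\{\log(J+1),H\}^2,$$

where $C'$ depends only on $|\mathcal A|$.

Finally, stop a trajectory at an independent time that equals $t$ with probability $(1-\gamma)\gamma^t$. The last state-action pair is distributed according to the occupation measure. The chain rule and data processing show that $\mathrm{KL}(\bar\rho\,\|\,\rho_\pi)$ is at most $H$ times the left side of (11). Pinsker's inequality, $\|\bar\rho-\rho_\pi\|_1^2\le2\,\mathrm{KL}(\bar\rho\,\|\,\rho_\pi)$, completes the proof. ∎

### Proof of Theorem 2

A budget of $d/k$ on each of $k$ states removes all restrictions at those states, so the class is $k$-interpolating.

For every policy in the class, $\sum_s(\pi(a|s)-1/|\mathcal A|)^2\le d$. Subtracting $1/|\mathcal A|$ from $\pi(a|s_i)$ does not change the expectation in (2). By the Cauchy–Schwarz and Jensen inequalities, that expectation is at most

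$$\frac{\sqrt d}{N}\Big(\mathbb E\sum_s\Big(\sum_{i:\,s_i=s}\varepsilon_i\Big)^2\Big)^{1/2}=\sqrt{d/N}.$$

Next fix an instance. We claim that every mixture is matched by a single policy of the class to within $\epsilon/4$ in all the values $V_i$.

By Carathéodory's theorem, a mixture of at most $m+2$ policies has exactly the same values. Alternatively, sample $J$ policies independently from the mixture and weight them equally. By Hoeffding's inequality, all values are preserved to within $\epsilon/8$ with positive probability once $2(m+1)e^{-J\epsilon^2/128}<1$.

The smaller of these two mixtures has a size $J$ for which $\min\{\log(J+1),H\}=O(\kappa)$. By Lemma 5 and the hypothesis on $d$, a single policy matches it to within $\epsilon/8$. This proves the claim.

Now let $\nu$ be feasible in (1). Let $0<\zeta'<\zeta$, and take a policy $\pi^\circ$ that satisfies every constraint with slack $\zeta'$. Put $t=\epsilon/(4\zeta')$.

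If $t\le1$, mix $\nu$ and $\pi^\circ$ with weights $1-t$ and $t$. The result has slack at least $\epsilon/4$ and objective at least $\mathbb E_\nu V_0-2t$. By the claim, $P_\Pi\ge\mathbb E_\nu V_0-2t-\epsilon/4$. Since $\zeta'\le2$,

$$\zeta'(\mathbb E_\nu V_0-P_\Pi)\le\epsilon/2+\zeta'\epsilon/4\le\epsilon.$$

If $t>1$, the left side is at most $2\zeta'<\epsilon$. Take the supremum over $\nu$ and let $\zeta'\uparrow\zeta$. ∎

### Proof of Proposition 2

Suppose that $G_1(\Pi)\le\epsilon$ for a sufficiently small absolute constant $\epsilon$. Use the construction of Section 3 with $b=1$ and $k=4$, so that each switch is a single state. Proposition 1 applies for every $H$, because its proof only requires $\delta$ to be below an absolute constant. We may assume that $B\ge32$.

Call a finite set of data states *fitted* if, for each of its labellings, some policy in $\Pi_0$ has accuracy at least $0.99$. Singletons are fitted by interpolation. By (2), a fitted set has at most $d/0.49^2$ elements. Hence there is a largest $v\geq1$ for which infinitely many disjoint fitted sets of size $v$ exist.

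Take $B$ of these sets. Their union has $N=Bv$ states. For any labelling of the union, Proposition 1 gives $\pi\in\Pi_0$ with accuracy at least $0.9$.

Cool $\pi$ on the union together with the two flags. The resulting rule disagrees with a label only where $\pi$ errs with probability at least $1/2$, so it agrees with at least $0.8N$ labels. It also sets some flag to 1, because one flag outputs 0 with probability at most $0.1$ under $\pi$. The policies that approximate this rule closely enough therefore lie in $\Pi_0$.

Let $\mathcal C\subseteq\{0,1\}^N$ collect the rules obtained from all labellings, restricted to the union. Hamming balls of radius $0.2N$ around $\mathcal C$ cover the cube. By Hoeffding's inequality, each ball contains at most a fraction $e^{-0.18N}$ of it. Since $B\ge32$,

$$|\mathcal C|\ge e^{0.18Bv}>(eB)^v\ge\sum_{i\le v}\binom Ni.$$

By the Sauer–Shelah lemma [18], a family of this size realizes all labellings of some $v+1$ coordinates. The corresponding states form a fitted set. Repeating the argument on infinitely many disjoint groups of $B$ sets contradicts the maximality of $v$. ∎
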